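# On Capacity Precommitment in Differentiated Oligopoly with Linear Demand and Spillover: When Cournot Is Subgame Perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers of spectrum commit to capacities before they set prices, and buyers turned away by one seller go to another. Kreps and Scheinkman showed that this timing gives the Cournot outcome when two firms sell the same good. We treat any number of sellers of differentiated goods. We assume linear demand with a common cross effect, positive Cournot outputs, and convex capacity costs, which may be arbitrarily small. With identical sellers, we prove that the Cournot outcome is always subgame perfect, whichever mixed price equilibria follow a deviation. We then let sellers differ in quality and cost while sharing a substitutability $\gamma\in(0,1)$. For $\gamma\ge0.85$, the conclusion holds whenever the largest Cournot output is at most $R(\gamma)=(1+\sqrt{1-\gamma})/(1-\sqrt{1-\gamma})$ times the smallest, and no larger constant works for all numbers of sellers. For every $\gamma$, this threshold is correct within a factor of four. If costs are strictly increasing, no other outcome with deterministic capacities and prices is subgame perfect. We do not exclude equilibria that randomize on the equilibrium path.

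## 1. Introduction

In a spectrum market, licensed primary users (PUs) lease bandwidth to secondary users. The bands are imperfect substitutes. The amount a PU can offer changes slowly, while its price can change quickly. Many industries share these features, and they are often modeled as if firms simply chose quantities. The usual justification is the theorem of Kreps and Scheinkman [1], by which capacity choice followed by price competition yields the Cournot outcome. That theorem concerns a homogeneous good.

Niyato and Hossain [2] brought differentiated price competition to spectrum trading, and Jia and Zhang [3] added a capacity stage for two providers. Xu, Lui and Chiu [4] solved the price game for any number of PUs with fixed capacities. In their type-I model, demand above a PU's capacity is lost. A buyer with their utility function would, however, move part of that demand to other PUs. This *spillover* can destroy pure price equilibria [5, 6]. The return on capacity then depends on mixed equilibria for which no general formula is known. This is the main obstacle to extending [1] to differentiated goods; see the survey [7].

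In this paper we keep the utility function of [4], allow spillover, and let the PUs choose capacities. We ask three questions: a) what remains of the type-I equilibrium? b) is the Cournot outcome subgame perfect, even when capacity is cheap? c) how unequal can the PUs be before it fails? We answer them without computing the mixed equilibria. Assuming convex capacity costs and positive Cournot outputs, we obtain the following results.

- A positive type-I equilibrium bounds from below the prices and revenues of every equilibrium with spillover (Theorem 1).
- Under an explicit condition on the Cournot outputs, a PU that changes its capacity earns at most the tangent line to its Cournot revenue, in every mixed price equilibrium (Theorem 2). Identical PUs always satisfy the condition.
- If all PUs satisfy it, the Cournot outcome is subgame perfect for every selection of price equilibria. With strictly increasing costs, it is the only deterministic equilibrium outcome (Theorem 3).
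- For a common substitutability $\gamma\ge0.85$, the largest ratio of Cournot outputs that is safe for all numbers of PUs is exactly $R(\gamma)$. For every $\gamma$, it lies between $R(\gamma)/4$ and $R(\gamma)$ (Theorem 4 and Corollary 1).

Section 2 describes the market. Sections 3 and 4 analyze the game with fixed and with chosen capacities. Section 5 gives numerical examples, Section 6 reviews earlier work, and Section 7 concludes.

## 2. System Model

We first describe the buyers and the sellers, and then introduce the coordinates used in the proofs.

### 2.1 Secondary Users

There are $N\ge2$ PUs. As in [2, 4, 8], the secondary users value a bundle $\mathbf q$ at

$$U(\mathbf q)=\sum_i\alpha_iq_i-\frac12\sum_i\beta_iq_i^2-\mu\sum_{i<j}q_iq_j,\qquad \alpha_i>0,\quad\beta_i>\mu>0 .$$

The *substitutability* of band $i$ is $\gamma_i=\mu/\beta_i\in(0,1)$. Inverse demand is

$$P_i(\mathbf q)=\alpha_i-\beta_iq_i-\mu\sum_{j\ne i}q_j .$$

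Its inverse is $f_i(\mathbf p)=a_i-b_ip_i+\sum_{j\neq i}c_{ij}p_j$, where $b_i,c_{ij}>0$ [4, Lemma 2].

Given capacities $\mathbf k$ and prices $\mathbf p$, the secondary users buy the best available bundle:

$$\mathbf q=\arg\max\{U(\mathbf y)-\mathbf p\cdot\mathbf y:\ \mathbf 0\le\mathbf y\le\mathbf k\}.\tag{1}$$

This is the efficient rationing rule of [1], applied to differentiated goods. The type-I model uses $q_i=\min\{f_i(\mathbf p),k_i\}$ instead.

### 2.2 Primary Users and the Two-Stage Game

In the first stage, PU $i$ chooses $k_i\ge0$ at cost $C_i(k_i)$. Each $C_i$ is convex and nondecreasing, with $C_i(0)=0$. In the second stage, the PUs observe $\mathbf k$ and choose prices $p_i\in[0,\alpha_i]$. The profit of PU $i$ is $p_iq_i-C_i(k_i)$. A constant cost per unit sold can be absorbed into $\alpha_i$.

A *price equilibrium* is a mixed Nash equilibrium of the second stage. We write $\pi_i$ for the expected revenue of PU $i$ in it. A price equilibrium exists because payoffs are continuous and strategy sets are compact [9]. By continuity, every price in the support of PU $i$ earns $\pi_i$. Prices outside $[0,\alpha_i]$ would earn at most zero, so no real price earns more than $\pi_i$.

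A *selection* assigns a price equilibrium to each $\mathbf k$. A selection and a capacity vector form a *subgame perfect equilibrium* (SPE) if no PU gains by changing its capacity alone.

In the *Cournot game*, PU $i$ chooses $q_i\ge0$ and earns $q_iP_i(\mathbf q)-C_i(q_i)$. Its unique equilibrium $\hat{\mathbf q}$ maximizes the strictly concave potential $U(\mathbf q)-\sum_i[\beta_iq_i^2/2+C_i(q_i)]$. **We assume throughout that every $\hat q_i$ is positive.** Put

$$\hat p_i=P_i(\hat{\mathbf q}),\qquad m_i=\hat p_i-\beta_i\hat q_i .$$

The marginal revenue $m_i$ is a subgradient of $C_i$ at $\hat q_i$, so $m_i\ge0$. The *Cournot outcome* has capacities and sales $\hat{\mathbf q}$ and prices $\hat{\mathbf p}$.

### 2.3 Markups and Idle Capacity

We choose the unit of money so that $\mu=1$, and write $d_i=\beta_i-1$. A PU without capacity can be deleted from the price game, so let all $k_i>0$. Define the market-clearing price, the *markup* over it, and the *idle capacity* by

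$$v_i=P_i(\mathbf k),\qquad w_i=p_i-v_i,\qquad x_i=k_i-q_i .$$

With $z^+=\max\{z,0\}$, the optimality conditions of (1) become

$$x_i=\min\Big\{k_i,\frac{(w_i-s)^+}{d_i}\Big\},\qquad s=\sum_ix_i.\tag{2}$$

The solution is unique and continuous in $\mathbf w$. PU $i$ is *sold out* if $x_i=0$, *shut out* if $x_i=k_i$, and *interior* otherwise. A PU with markup zero is always sold out.

For a set $J$ of PUs other than $i$, let

$$\sigma_i(J)=\Big(d_i+\frac1{1+H(J)}\Big)^{-1},\qquad H(J)=\sum_{h\in J}\frac1{d_h}.$$

This quantity increases strictly with $J$, and $1/\beta_i\le\sigma_i(J)<1/d_i$. When $J$ contains all the other PUs, inverting the demand system gives $\sigma_i(J)=b_i$.

**Lemma 1.**

*(a) The total $s$ is nondecreasing in every markup. The idle capacity $x_i$ is nondecreasing in $w_i$ and nonincreasing in the other markups.*

*(b) Raising $p_i$ by $\eta$ lowers $q_i$ by at most $\sigma_i(J)\eta$, where $J$ consists of the other PUs that were not sold out.*

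*(c) If PU $i$ is interior, lowering $p_i$ by a sufficiently small $\eta$ raises $q_i$ by at least $\sigma_i(J)\eta$, where $J$ consists of the other interior PUs.*

**Proof:** See the Appendix. ∎

For an interior PU $i$, we write $\sigma_i$ for the slope in part (c). For any other PU we set $\sigma_i=0$.

## 3. Noncooperative Game with Fixed Capacities

In this section we fix $\mathbf k$ and study the two ends of the equilibrium supports.

### 3.1 Lowest Prices

Call a positive vector $\mathbf p^I$ a *type-I equilibrium* if

$$f_i(\mathbf p^I)=\min\{k_i,\ b_ip_i^I\}\quad\text{for all }i.\tag{3}$$

These are the equations solved by the search method of [4].

**Theorem 1.**

*(a) Let $\mathbf p^I$ be a type-I equilibrium. In every price equilibrium, each PU $i$ charges at least $p_i^I$ with probability one, and $\pi_i\ge p_i^If_i(\mathbf p^I)$.*

*(b) A pure price equilibrium in which all revenues are positive is a type-I equilibrium, with sales $\mathbf f(\mathbf p)$. Either all PUs are sold out in it, or none is.*

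**Proof:** See the Appendix. ∎

By part (b), a type-I equilibrium in which only some capacities bind does not survive spillover. This is a typical situation after one PU expands, so we cannot avoid mixed strategies.

### 3.2 Highest Prices

Fix a price equilibrium. A *state* is a price vector whose components lie in the respective supports. Let $\bar p_i$ be the largest price in the support of PU $i$. Bars on other variables denote their values at $\bar{\mathbf p}$. Lemma 1(a) gives

$$s\le\bar s\ \text{ in every state},\qquad \pi_i\le\bar p_i\bar q_i.\tag{4}$$

Call PU $l$ *slack* if $\bar w_l>\bar s$, that is, if $\bar x_l>0$. A slack PU is never sold out in a state where it charges $\bar p_l$.

**Lemma 2.** *Let PU $l$ be slack, with $\pi_l>0$. When it charges $\bar p_l$ against the equilibrium strategies of the others,*

$$\mathbb E\,q_l\ge\bar p_l\,\mathbb E\,\sigma_l .$$

*In particular, there is a state in which PU $l$ charges $\bar p_l$, is interior, and sells $q_l\ge\bar p_l\sigma_l$. Hence $\bar p_l<\beta_lk_l$.*

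**Proof:** See the Appendix. ∎

A PU benefits when its rivals leave capacity idle. Rivals with idle capacity also make its demand steeper, and Lemma 2 limits the average steepness. The next inequality connects these two effects. It is linear in the slope, so it can be averaged over an unknown price distribution.

**Lemma 3.** *Consider a price vector at which PU $l$ is interior and no PU is shut out. If the numbers $W$ and $B$ satisfy $\sum_{h\ne l}(w_h-W)^+/d_h\le B$, then*

$$x_l\ \ge\ W-B-\sigma_l\,(\beta_lW-w_l-d_lB).$$

**Proof:** See the Appendix. ∎

## 4. Noncooperative Game with Capacity Choice

We now bound the revenue from a change of capacity. We then derive the equilibrium of the two-stage game and examine its limits.

### 4.1 Revenue of a Deviating Primary User

Let $\gamma_{\min}=\min_l\gamma_l$ and $m_{\min}=\min_lm_l$. Define

$$R(\gamma)=\frac{1+\sqrt{1-\gamma}}{1-\sqrt{1-\gamma}},\qquad
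\kappa=\min_l\ \hat q_l\min\Big\{1,\frac{\beta_l-\mu}{\mu(1-\gamma_{\min})}\Big\},\qquad
\Lambda=\kappa+\frac{m_{\min}}{\mu}.$$

These numbers do not depend on the unit of money. If all $\beta_l$ are equal, $\kappa$ is simply the smallest Cournot output. We call PU $i$ *balanced* if at least one of the following holds:

- **(A)** $\hat q_i\le\min\{R(\gamma_i),\,4-2\gamma_i\}\,\Lambda$;
- **(B)** all $\beta_l$ are equal, and $\hat q_i\le R(\gamma_i)\Lambda/4$.

**Theorem 2.** *Let PU $i$ be balanced. For every $k_i\ge0$ and every price equilibrium at the capacities $(k_i,\hat{\mathbf q}_{-i})$,*

$$\pi_i\le\hat p_i\hat q_i+m_i(k_i-\hat q_i).$$

**Proof:** The case $k_i=0$ is trivial. Take $i=1$ and $k_1>0$, and call the other PUs *rivals*. Write $\beta,d,\gamma$ for $\beta_1,d_1,\gamma_1$. Put $\delta=\sqrt{1-\gamma}$, $r=\hat q_1$ and $\varepsilon=k_1-r$. Then

$$v_1=\beta(r-\varepsilon)+m_1,\qquad v_l=\beta_lk_l+m_l-\varepsilon\quad(l\ne1).$$

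By the definition of $\kappa$,

$$\kappa\le\hat q_l\quad\text{and}\quad(1-\gamma_h)\kappa\le d_l\hat q_l\qquad\text{for all }h,l.\tag{5}$$

Suppose, for a contradiction, that some price equilibrium has

$$\pi_1>\beta r^2+m_1k_1=k_1v_1+\beta\varepsilon^2.\tag{6}$$

**Step 1: total sales at $\bar{\mathbf p}$ cannot be far above the Cournot total.** The difference between the two totals is $\tau=\varepsilon-\bar s$. By (4) and (6),

$$\bar q_1>0\quad\text{and}\quad(\bar p_1-m_1)\bar q_1>\beta r^2 .$$

Since PU 1 is not shut out at $\bar{\mathbf p}$, we have $d\bar x_1\ge\bar w_1-\bar s$. Equivalently,

$$(\bar p_1-m_1)+d\bar q_1\le(\beta+d)r-\tau.\tag{7}$$

By the inequality of arithmetic and geometric means, the left side exceeds $2r\sqrt{\beta d}$. Also $(\sqrt\beta-\sqrt d)^2=1/R(\gamma)$. Under either (A) or (B), it follows that

$$\tau<r/R(\gamma)\le\Lambda.\tag{8}$$

Some rival is slack. Otherwise $\bar s=\bar x_1$ and $\tau=\bar q_1-r$. Then (7) reads $\bar p_1-m_1\le\beta(2r-\bar q_1)$, which gives $(\bar p_1-m_1)\bar q_1\le\beta r^2$.

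Every slack rival $l$ has $\pi_l>0$. To see this, let it choose the markup $\bar s$ against $\bar{\mathbf p}_{-l}$. Its price $\beta_lk_l+m_l-\tau$ is positive by (5) and (8). If it were shut out, (2) would give a total $s\ge\bar s$, and it would then be sold out, which is absurd. So it sells a positive amount against $\bar{\mathbf p}_{-l}$. By continuity it does so with positive probability.

Lemma 2 therefore applies to every slack rival. Define

$$t_l=\beta_lk_l-\bar p_l=\varepsilon-\bar w_l-m_l .$$

Lemma 2 gives $t_l>0$, and (8) gives $t_l<\tau-m_{\min}<\kappa$. Thus

$$0<t_l<\kappa,\qquad \frac{t_l}{k_l}\le\frac{t_l+m_{\min}}{\kappa+m_{\min}}\le\frac{\varepsilon-\bar w_l}{\Lambda}.\tag{9}$$

**Step 2: a bound on the rivals' markups.** Let $j$ be a rival with the largest $\bar w_j$. It is slack. Put

$$W=\bar w_j,\qquad t=\varepsilon-W,\qquad B=\frac{(\bar w_1-W)^+}{d},\qquad Y=W-B .$$

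Then $0<t_j\le t<\tau$ and $0\le B\le\bar x_1\le\bar s<W<\varepsilon$. We claim that

$$0<Y\le t_j.\tag{10}$$

Only the upper bound needs proof. In the state given by Lemma 2 for PU $j$,

$$0\le q_j-\bar p_j\sigma_j=-(k_j-t_j)(\beta_j\sigma_j-1)-\big[x_j-t_j(1-d_j\sigma_j)\big].$$

Since $k_j>t_j$ and $\beta_j\sigma_j\ge1$, we obtain

$$x_j\le t_j(1-d_j\sigma_j)\le t_j/\beta_j .\tag{11}$$

Hence $W-s=d_jx_j<(1-\gamma_j)\kappa$. By (5), each rival $l$ has $(w_l-s)/d_l<k_l$, and PU 1 has $(w_1-s)/d<B+r<k_1$. So nobody is shut out in this state. Lemma 3 now gives $x_j\ge Y(1-d_j\sigma_j)$. Since $1-d_j\sigma_j>0$, comparison with (11) proves (10).

**Step 3: $B=0$.** Suppose $B>0$. Then PU 1 is slack. Consider any state in which it charges $\bar p_1$. It is interior there, because $x_1\le s<W<k_1$. Therefore

$$s\ge x_1=B+(W-s)/d .$$

This yields $W-s\le(1-\gamma)Y<(1-\gamma)\kappa$, so by (5) no rival is shut out. The rivals' markups are at most $W$, so Lemma 3 applies to PU 1 with $0$ in place of $B$. It gives $x_1\ge W-\sigma_1dY$, that is,

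$$q_1\le r+t+\sigma_1dY .\tag{12}$$

Put $\Delta=\delta^2Y$, so that $\Delta\le\delta^2t$ and $\bar p_1-m_1=\beta(r-t-\Delta)$. By (8),

$$t<r\,\frac{1-\delta}{1+\delta}\le r\,\frac{1-\delta^2}{1+\delta^2}.$$

Thus $(1+\delta^2)^2t\le(1-\delta^4)r$, and so

$$r-t-2\Delta\ge\delta^4(r+t)>0.\tag{13}$$

Lemma 2 gives $\mathbb E\sigma_1\le\mathbb Eq_1/(\bar p_1-m_1)$. Averaging (12) and using this bound, we find

$$(r-t-2\Delta)\,\mathbb Eq_1\le(r+t)(r-t-\Delta).$$

Consequently,

$$\pi_1-m_1k_1\le(\bar p_1-m_1)\,\mathbb Eq_1\le\beta\,\frac{(r+t)(r-t-\Delta)^2}{r-t-2\Delta}
=\beta\Big[r^2-t^2+\frac{\Delta^2(r+t)}{r-t-2\Delta}\Big].$$

By (13), the last fraction is at most $\Delta^2/\delta^4\le t^2$. This contradicts (6).

**Step 4: slack PUs earn little.** We now know that all equilibrium markups are at most $W$. By (9) and (10),

$$W<\kappa,\qquad W\le t,\qquad \varepsilon=W+t.\tag{14}$$

At any price vector whose markups are at most $W$, equation (2) gives $s<W<\kappa$. Nobody is shut out at such a vector.

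Let $l$ be any slack PU, possibly PU 1, and let it charge $\bar p_l$. Lemma 3 gives

$$x_l\ge W-\sigma_l(\beta_lW-\bar w_l),$$

where the bracket is positive. Lemma 2 gives $\bar p_l\mathbb E\sigma_l\le k_l$. Substituting both into $\pi_l=\bar p_lk_l-\bar p_l\mathbb Ex_l$ yields

$$\pi_l\le k_lv_l+W(\beta_lk_l-\bar p_l).\tag{15}$$

**Step 5: PU $j$ could earn more by selling out.** PU 1 never charges less than $\pi_1/k_1$. By (6), there is a number $\zeta$ with

$$\varepsilon^2/k_1<\zeta\le k_1$$

such that $w_1\ge\beta\zeta$ throughout its support. In particular $\zeta\le\gamma W$.

Whatever the others charge, we then have $s\ge\zeta$. Indeed, $s<\zeta$ would give $x_1\ge\zeta>s$ in (2). So PU $j$ always sells out at the markup $\zeta$, and

$$\pi_j\ge k_j(v_j+\zeta).\tag{16}$$

By (9), (15) and (16), $\zeta\le Wt/\Lambda$. Under condition (A), using $\varepsilon\le2t$, we conclude that

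$$\varepsilon^2<r\zeta+\varepsilon\zeta\le(4-2\gamma)Wt+2\gamma Wt=4Wt\le(W+t)^2=\varepsilon^2 .$$

This contradiction proves the theorem under (A). Everything before the last display also holds under (B). The Appendix completes that case. ∎

### 4.2 Subgame Perfect Equilibrium

**Theorem 3.**

*(a) Suppose every PU is balanced. Then, for every selection, $\hat{\mathbf q}$ is an SPE capacity vector and leads to the Cournot outcome. This holds in particular for identical PUs, for every $N$, every $\gamma\in(0,1)$ and every cost function allowed in Section 2.2.*

*(b) Suppose the costs are strictly increasing. Then every SPE with deterministic capacities and deterministic prices on the equilibrium path has the Cournot outcome. Balance is not needed for this part.*

**Proof:** (a) At $\mathbf k=\hat{\mathbf q}$ we have $b_i\hat p_i\ge\hat p_i/\beta_i\ge\hat q_i$. So $\hat{\mathbf p}$ satisfies (3), and by Theorem 1(a) all markups are nonnegative and all revenues are positive.

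If the largest $\bar w_l$ were positive, it would exceed $\bar s$ by (2). Lemma 2 would then give $\bar p_l<\beta_l\hat q_l\le\hat p_l$, which is impossible. Hence $\hat{\mathbf p}$ is the only price equilibrium at $\hat{\mathbf q}$.

By Theorem 2, a deviation to $k_i$ changes revenue by at most $m_i(k_i-\hat q_i)$. By convexity, it changes cost by at least this amount. So it is not profitable. Identical PUs satisfy (A), because $\hat q_i=\kappa\le\Lambda$ and both constants in (A) exceed one.

(b) Delete the PUs with $k_i=0$. Each remaining PU has positive revenue, since otherwise it would prefer zero capacity. By Theorem 1(b), the prices $\mathbf p$ on the path satisfy (3).

Suppose $q_i<k_i$ for some $i$. Then $\mathbf p$ still satisfies (3) at the capacities $(q_i,\mathbf k_{-i})$. By Theorem 1(a), PU $i$ could cut its cost without losing revenue. Therefore $\mathbf q=\mathbf k$, and each PU earns $k_iP_i(\mathbf k)-C_i(k_i)$.

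Any PU, including a deleted one, can switch to a capacity $k_i'$ and choose markup zero. This secures the revenue $k_i'P_i(k_i',\mathbf k_{-i})$. Hence $\mathbf k$ is a Cournot equilibrium, and $\mathbf k=\hat{\mathbf q}$. ∎

### 4.3 The Asymmetry Threshold

We next show that $R(\gamma)$ cannot be replaced by a larger constant. Take $\mu=1$, a common $\beta=1/\gamma$, and the common cost $C(k)=ck$ with $c\ge0$. Let

$$\hat{\mathbf q}=(r,1,\dots,1),\qquad \hat Q=N-1+r,\qquad \alpha_i=(\beta+d)\hat q_i+\hat Q+c.\tag{17}$$

Then $m_i=c$ for all $i$, so $\hat{\mathbf q}$ is indeed the Cournot equilibrium.

**Theorem 4.** *Let $\gamma\in(0,1)$ and $r>R(\gamma)$. For every sufficiently large $N$ there is $c_0>0$ such that, for $0\le c<c_0$, no SPE of the market (17) has the Cournot outcome.*

**Proof:** First let $c=0$. Write $b$ for the common slope $b_i$, and put $e=d+1/b$. Let $\mathbf p^B$ solve the unconstrained Bertrand equations $f_i(\mathbf p)=bp_i$. Its quantities are

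$$q_i^B=\frac{(\beta+d)\hat q_i-\tau}{e},\qquad \tau=\sum_iq_i^B-\hat Q=\frac{(\beta+d-e)\hat Q}{N+e}.$$

As $N\to\infty$, we have $1/b\to d$, $e\to2d$ and $\tau\to1$. Hence $q_j^B\to1$ for $j\ne1$, and $q_1^B\to r+(r-1)/(2d)$. Moreover,

$$(N-1)(1-q_j^B)=q_1^B-r-\tau\ \longrightarrow\ \frac{r-1}{2d}-1 .$$

This limit is positive, because $r>R(\gamma)=(\sqrt\beta+\sqrt d)^2>1+2d$. So $0<q_j^B<1$ for large $N$.

Let PU 1 deviate to the capacity $q_1^B$. Then $\mathbf p^B$ satisfies (3). By Theorem 1(a), PU 1 earns at least $(q_1^B)^2/b$ in every price equilibrium. This amount converges to

$$\frac{((\beta+d)r-1)^2}{4d}.$$

The limit exceeds the Cournot profit $\beta r^2$, because $(\sqrt\beta-\sqrt d)^2r>1$. So the deviation is profitable for large $N$ under every selection. All inequalities used are strict, so for fixed $N$ they persist for small $c>0$. ∎

Consider all markets of Section 2 with a common substitutability $\gamma$, with any $N$ and any costs. Let $r^*(\gamma)$ be the supremum of the numbers $r$ such that $\max_i\hat q_i\le r\min_i\hat q_i$ guarantees an SPE with the Cournot outcome.

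**Corollary 1.** *For every $\gamma\in(0,1)$, $R(\gamma)/4\le r^*(\gamma)\le R(\gamma)$. For $\gamma\ge0.85$, $r^*(\gamma)=R(\gamma)$.*

**Proof:** The two bounds follow from Theorems 3 and 4, since $\Lambda\ge\min_i\hat q_i$. By condition (A), equality holds whenever $R(\gamma)\le4-2\gamma$. With $\delta=\sqrt{1-\gamma}$, this inequality reads $1-3\delta+2\delta^2-2\delta^3\ge0$. The polynomial is decreasing, and it is positive at $\delta=0.39>\sqrt{0.15}$. ∎

## 5. Performance Evaluation

We illustrate the results with three calculations.

**Size of the threshold.** The table lists the output ratios that Theorem 3 shows to be safe, and the ratios above which Theorem 4 gives a failure.

| $\gamma$ | 0.1 | 0.5 | 0.75 | 0.85 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Safe for every $N$ up to | 9.49 | 3.00 | 2.50 | 2.26 | 1.92 | 1.22 |
| Can fail above | 37.97 | 5.83 | 3.00 | 2.26 | 1.92 | 1.22 |

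Near $\gamma=1$ the threshold is about $1+2\sqrt{1-\gamma}$. It tends to one in the homogeneous limit, but a differentiation of $1-\gamma=0.01$ already allows outputs to differ by 22%.

**A duopoly.** The example of [4] has $f_1=30-2p_1+1.5p_2$ and $f_2=30-4p_2+1.5p_1$. This corresponds to $(\beta_1,\beta_2,\mu)=(16,8,6)/23$. With free capacity, $\hat{\mathbf q}\approx(16.89,19.92)$ and $\Lambda\approx10.62$. The right sides of (A) are about $34.5$ and $26.6$, so both PUs are balanced. Capacity choice thus supports the prices $(11.75,6.93)$, against the Bertrand prices $(9.58,5.55)$.

**A market with a dominant PU.** In (17), take $\gamma=0.9$, $r=3$, $N=20$ and $c=0$. The Cournot profit of PU 1 is $10$. By raising its capacity from $3$ to $q_1^B\approx11.34$, it earns more than $15$ in every price equilibrium.

## 6. Related Work

For a homogeneous good, Osborne and Pitchik [10] relaxed the demand assumptions of [1], and Boccard and Wauthy [11] treated oligopoly. Davidson and Deneckere [12] showed that the Cournot outcome depends on the rationing rule. Deneckere and Kovenock [13] showed that it can fail when unit costs differ. Examining the ends of the price supports is standard in this literature. Step 5 of our proof adapts the argument of [1] that a small firm can sell out by pricing under its large rival. In the homogeneous case, a firm at the highest price earns an explicit residual monopoly profit. Lemmas 2 and 3 take the place of that formula.

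For differentiated goods, Shapley and Shubik [5], Benassy [6], Friedman [14] and Canoy [15] studied the failure of pure price equilibria under spillover. Krishna [16] constructed a mixed equilibrium for a duopoly with a quota on one firm. Theorem 1(b) is a version of these known observations. Yin and Ng [17] and Schulz [18] obtained Cournot outcomes in formulations whose price subgames are solved in pure strategies. Boccard and Wauthy [19] handled mixed price subgames in a Hotelling duopoly, and found equilibria with excess capacity alongside Cournot outcomes when capacity is cheap.

The closest work on differentiated oligopoly is by Farahat, Huh and Li [20]. Under conditions on demand and spillover, they show that equilibria of the two-stage game are Cournot equilibria. Theorem 3(b) is a statement of that kind. Our main result goes in the other direction, which requires control of the mixed subgames after every deviation. We know of no earlier proof of that direction for $N$ firms with rationing rule (1) and arbitrarily small costs, nor of the threshold $R(\gamma)$ for this game.

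Theorem 4 builds on the finding of Häckner [21] and Zanchettin [22] that a strong firm can earn more under Bertrand than under Cournot competition. Theorem 1(a) is in the spirit of the extremal equilibrium bounds of Milgrom and Roberts [23].

## 7. Conclusion

Under linear demand with spillover, the Cournot outcome is subgame perfect for any number of identical or balanced PUs, however cheap capacity is. For a common substitutability $\gamma\ge0.85$, we found the exact asymmetry that this conclusion tolerates uniformly in the number of PUs. The type-I equilibrium of [4] remains useful as a lower bound on all equilibria with spillover.

Two questions remain open. Our uniqueness statement covers only deterministic equilibrium paths, and is weaker in this respect than that of [1]. For smaller $\gamma$, we have determined $r^*(\gamma)$ only within a factor of four.

## APPENDIX

**Proof of Lemma 1.** (a) The total $s$ is the root of

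$$s-\sum_i\min\{k_i,(w_i-s)^+/d_i\}.$$

This function is strictly increasing in $s$ and nonincreasing in each markup. So raising $w_i$ does not lower $s$. By (2) it does not raise any other $x_h$, and hence it does not lower $x_i=s-\sum_{h\ne i}x_h$.

(b) Let $\xi$ and $\nu$ be the increases of $x_i$ and $s$. The other PUs that were sold out stay sold out. Each $x_h$ with $h\in J$ falls by at most $\nu/d_h$. So $\nu\ge\xi-H(J)\nu$. If $\xi>0$, equation (2) gives $\eta\ge d_i\xi+\nu\ge\xi/\sigma_i(J)$.

(c) Let $\xi$ and $\nu$ be the decreases of $x_i$ and $s$. For small $\eta$, PU $i$ and the PUs in $J$ stay interior. The idle capacity of the remaining PUs does not fall. So $\nu\le\xi-H(J)\nu$, and $\eta=d_i\xi+\nu\le\xi/\sigma_i(J)$. ∎

**Proof of Theorem 1.** Let $\underline{\mathbf p}$ be the vector of lowest prices in the supports. Underline the values taken there, and let $Q$ denote total sales.

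First, $\underline w_i\ge\underline s$ for every $i$. Otherwise PU $i$ could raise its markup from $\underline w_i$ to $\underline s$ and still always sell out. By (2), this gives

$$\underline p_i+d_i\underline q_i\ge\alpha_i-\underline Q,\quad\text{with equality if }\underline q_i>0.\tag{18}$$

Second, a small increase of $\underline p_i$ is not profitable. By Lemma 1(b), expected sales at $\underline p_i$ are therefore at most $b_i\underline p_i$. By Lemma 1(a), they are at least $\underline q_i$. Hence

$$\underline q_i\le\min\{k_i,b_i\underline p_i\}.\tag{19}$$

(a) Let $\mathbf q^I=\mathbf f(\mathbf p^I)$, so that $p_i^I+d_iq_i^I=\alpha_i-Q^I$. Suppose $\underline Q>Q^I$. Then $\underline q_i>q_i^I>0$ for some $i$. By (3) and (19), $\underline p_i>p_i^I$. The equality in (18) now gives $\underline Q<Q^I$, a contradiction.

So $\underline Q\le Q^I$. The function $\varphi_i(p)=p+d_i\min\{k_i,b_ip\}$ is strictly increasing, and (18) and (19) give

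$$\varphi_i(\underline p_i)\ge\alpha_i-\underline Q\ge\alpha_i-Q^I=\varphi_i(p_i^I).$$

Hence $\underline p_i\ge p_i^I$ for all $i$. The bundle $\mathbf q^I$ is feasible, so it solves (1) at $\mathbf p^I$. By Lemma 1(a), charging $p_i^I$ therefore earns at least $p_i^Iq_i^I$.

(b) Here $\underline{\mathbf p}=\mathbf p$ and all sales are positive, so (18) gives $\mathbf q=\mathbf f(\mathbf p)$. If $q_i<k_i$, a small cut in $p_i$ keeps $\mathbf f(\mathbf p)$ feasible, because $c_{hi}>0$. The cut is not profitable, so $q_i\ge b_ip_i$. Together with (19), this proves (3).

Finally, suppose PU $i$ is not sold out while another PU is. By Lemma 1(b), raising $p_i$ lowers $q_i$ at a rate of at most $\sigma_i(J)<b_i$. Since $q_i=b_ip_i$, a small increase is profitable, a contradiction. ∎

**Proof of Lemma 2.** Let $\xi_\eta\ge0$ be the random increase in $q_l$ when PU $l$ lowers its price from $\bar p_l$ by $\eta$. Optimality of $\bar p_l$ gives

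$$(\bar p_l-\eta)\,\mathbb E[\xi_\eta/\eta]\le\mathbb Eq_l .$$

By Lemma 1(c), $\liminf_{\eta\downarrow0}\xi_\eta/\eta\ge\sigma_l$ in every state. Fatou's lemma gives the first claim.

At $\bar p_l$, PU $l$ is either interior or shut out. In the second case $q_l=\sigma_l=0$. The first case has positive probability, because $\pi_l>0$. So in some state $k_l>q_l\ge\bar p_l\sigma_l\ge\bar p_l/\beta_l$. ∎

**Proof of Lemma 3.** Let $J$ be the set of the other interior PUs, and put $H=H(J)$. The other PUs outside $J$ are sold out. For $h\in J$,

$$x_h\le\frac{(w_h-W)^+}{d_h}+\frac{W-s}{d_h}.$$

Summing gives $s-x_l\le B+H(W-s)$. With $A=W-B-x_l$, this is $A\le(1+H)(W-s)$. Since PU $l$ is interior,

$$W-s=W-w_l+d_lx_l=\beta_lW-w_l-d_lB-d_lA .$$

Therefore $A/\sigma_l\le\beta_lW-w_l-d_lB$, as claimed. ∎

**Proof of Theorem 2 under condition (B).** We have $R(\gamma)=(1+\delta)^2/\gamma\le2(2-\gamma)/\gamma$. So (B) gives

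$$\gamma r\le(1-\gamma/2)\Lambda.\tag{20}$$

For $\gamma\ge1/4$, this shows that (B) implies (A). Let $\gamma<1/4$, and keep the notation of Section 4.1. There are three cases.

***Case 1: PU 1 is slack.*** We have $\beta k_1-\bar p_1=2\beta\varepsilon-m_1-\bar w_1\le2\beta\varepsilon$, and $W\le\varepsilon/2$ by (14). Then (15) gives $\pi_1\le k_1v_1+\beta\varepsilon^2$, contrary to (6).

***Case 2: PU $j$ is the only slack PU.*** Then $\bar x_j=\bar s=\gamma W$, and (4) gives $\pi_j\le k_jv_j+\gamma Wt_j$. By (9) and (16), $\zeta\le\gamma Wt/\Lambda$. Using (20), $\zeta\le\gamma W$ and $\varepsilon\le2t$, we reach the contradiction

$$\varepsilon^2<r\zeta+\varepsilon\zeta\le(1+2\gamma)Wt\le\varepsilon^2 .$$

***Case 3: PU 1 is not slack, and a second rival $l$ is slack.*** Put $w=\bar w_1$, so that $0<w\le\bar s<\bar w_l\le W$. We let PUs $j$ and $l$, one at a time, imitate this markup.

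Nobody is shut out while markups are at most $W$. So (2) reduces to $x_h=(w_h-s)^+/d$, which is the same equation for all PUs.

Fix a state and a set $S$ of PUs. Solve these reduced equations for the members of $S$, at their markups in that state, together with one test seller whose markup is $w$. Let $x$ be the idle capacity of the test seller, and $X_S$ the total idle capacity of $S$. Define

$$F(S)=w-\beta x=\min\{w,X_S\}.$$

Adding sellers does not lower $s$, so it does not raise the idle capacity of any seller already present. The first expression then shows that $F$ is nondecreasing. The second shows that $F(S\cup S')\le F(S)+F(S')$ for disjoint $S$ and $S'$.

Let $G_i$ be the expectation of $F$ on the set of all PUs other than $i$. Splitting the rivals into $\{l\}$ and the rest gives

$$0\le G_1\le G_j+G_l .$$

If PU $i$ charges $p=v_i+w$, its expected idle capacity is $\gamma(w-G_i)$. Its revenue is therefore

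$$k_i(v_i+G_i)+(\beta k_i-p)\,\mathbb Ex_i .$$

For $i\in\{j,l\}$ we have $p<\bar p_i<\beta k_i$, so $\pi_i\ge k_i(v_i+G_i)$. By (9), (14) and (15),

$$G_1\le\frac{Wt+W\varepsilon}{\Lambda}\le\frac{3\varepsilon^2}{4\Lambda}.$$

Put $y=\varepsilon-\gamma w$, so that $y\ge(1-\gamma/2)\varepsilon$. By (20) and $\gamma<1/4$,

$$\gamma rG_1\le\tfrac34(1-\gamma/2)\varepsilon^2\le y^2 .$$

At its highest price, PU 1 has $\bar p_1-m_1=\beta(r-y)$ and expected sales $r+y+\gamma G_1$. Hence

$$\pi_1-m_1k_1\le\beta(r-y)(r+y+\gamma G_1)\le\beta(r^2-y^2+\gamma rG_1)\le\beta r^2 ,$$

which contradicts (6). ∎
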